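# The Reach of the Transformation Technique in Multi-Product Inventory Management with Reference Price Effects

Claude

*Autonomous unpublished manuscript*

Chen et al. (2016) prove that a base-stock policy is optimal for one product with loss-averse customers. They subtract a function of the reference price from the profit-to-go so that each period's revenue becomes concave. We ask how much this transformation technique can miss. Our model has any number of products, linear cross effects, piecewise linear own reference price effects and a common memory factor. Provided that one-period revenue is strictly concave in prices, a base-stock policy is optimal for all horizons and all time-varying costs, market sizes and price bounds exactly when total revenue is always concave in the price path. With two products, this concavity can hold even though no transformation exists over long horizons. It nevertheless guarantees a quadratic transformation, obtainable by semidefinite programming, once the gaps between loss and gain sensitivities are shrunk about their midpoints by an explicit factor $K\le\pi/2$. For every memory factor and discount factor, $K$ is best possible, already for two products. Without discounting, $K=\pi/2$, and it is NP-hard to approximate the largest loss aversion compatible with concavity within any smaller constant factor.

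## 1. Introduction

Structural results in joint inventory and pricing usually rest on concavity. When each period's revenue is concave, backward induction yields a base-stock policy (see Federgruen and Heching 1999 for one product and Zhu and Thonemann 2009 for two). Customers, however, compare prices with a *reference price* formed from past prices, and they tend to react more strongly to perceived losses than to perceived gains (Kalyanaram and Winer 1995). The consequences for pricing have been studied for one product (Popescu and Wu 2007) and for several (Kopalle et al. 1996). Single-product inventory models with this effect include Gimpl-Heersink (2008) and Güler et al. (2014, 2015). Their common obstacle is that revenue need not be jointly concave in the price and the reference price.

Chen et al. (2016), the closest work to ours, overcome this obstacle with a *transformation technique*. They subtract a multiple of the squared reference price from the profit-to-go, which moves curvature between adjacent periods. If loss aversion is not too strong, every period becomes concave. They anticipate that the technique will be useful with several products, and they propose general, time-dependent transformations. Their conditions are sufficient only, which raises a converse question. If a base-stock policy is optimal whatever the costs and market sizes, must some transformation reveal it? If not, how much can the technique miss?

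We answer these questions in the multi-product version of their model, with linear cross effects and a common memory factor. We first show that nonquadratic and time-dependent transformations add nothing when all horizons must be covered. We then identify what the technique is trying to detect. When one-period revenue is strictly concave in prices, base-stock optimality in every time-varying environment is equivalent to concavity of total revenue in the price path. The technique always detects this concavity for one product, but it can fail for two. Our main result is the exact worst case. In terms of the degree of loss aversion that can be handled, the technique loses at most an explicit factor $K(\alpha,\gamma)\le\pi/2$, which depends only on the memory factor and the discount factor. Two products suffice to approach this factor. Without discounting, no polynomial-time method has a better constant guarantee unless P = NP.

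Several of our tools are borrowed. A transformation is a storage function in the sense of Willems (1972), and a related convexification of partially separable functions appears in Griewank and Toint (1984). For loss neutral customers, the exactness of the technique is a form of the Kalman–Yakubovich–Popov lemma (see Rantzer 1996). Our upper bound adapts the Gaussian argument of Nesterov (1998) and of the matrix cube theorem of Ben-Tal and Nemirovski (2002), where $\pi/2$ also appears. That theorem compares a large family of matrix inequalities with a tractable substitute. Here we compare the best transformation with the dynamic problem itself. The reference price dynamics give a smaller constant under discounting, and our matching examples need only one product with loss aversion. The hardness result is a reduction from Briët et al. (2017).

Section 2 describes the model, Section 3 states the results and Section 4 concludes. The appendix contains the proofs.

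## 2. The Model

A firm orders and prices $n$ products over $T$ periods. Orders arrive at once and shortages are backlogged. Given a price vector $p$ and a reference price vector $r$, expected demand in period $t$ is

$$d_t(p,r)=B_t-Ap+C(r-p)-\theta D\,|r-p|,$$

where the absolute value is taken componentwise. The matrices $A$ and $C$ describe price effects and reference price effects, and neither needs to be symmetric. The matrix $D=\mathrm{diag}(\delta_1,\dots,\delta_n)$ is non-negative and nonzero, and $\theta\ge0$ is the *degree of loss aversion*. Product $i$ responds to its own gains and losses with sensitivities

$$\eta_i^+=C_{ii}-\theta\delta_i\quad\text{and}\quad\eta_i^-=C_{ii}+\theta\delta_i .$$

Thus $\theta$ scales the gaps $\eta_i^--\eta_i^+$ and leaves their midpoints fixed. The next reference price is $q=\alpha r+(1-\alpha)p$, with memory factor $0\le\alpha<1$. The discount factor satisfies $0<\gamma\le1$. For $n=1$, this is the demand model of Chen et al. (2016).

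We call $(A,C,D,\alpha,\gamma)$ the *system*. The remaining data form an *environment*:

- the horizon $T$, market sizes $B_t$ and unit costs $c_t\ge0$;
- price boxes $P_t=[\underline p_t,\overline p_t]$ with $c_t\le\underline p_t\le\overline p_t$, and a box of reference prices containing all $P_t$;
- additive zero-mean demand shocks $\varepsilon_t$, independent across periods, such that realized demand is non-negative;
- convex inventory costs $h_t$, with $h_t(I)\to\infty$ as $\|I\|\to\infty$ and $\mathbb Eh_t(y-\varepsilon_t)$ finite for all $y$.

A prime denotes transposition. As usual, $h_t(I)$ includes the carrying term $(c_t-\gamma c_{t+1})'I$, and profit is measured net of the purchase value of the initial inventory $x$. Let $R_t(p,r)=(p-c_t)'d_t(p,r)$ be the one-period revenue. Then $v_{T+1}=0$ and

$$v_t(x,r)=\max_{y,p}\ \big\{R_t(p,r)-\mathbb Eh_t(y-\varepsilon_t)+\gamma\mathbb Ev_{t+1}(y-\varepsilon_t,q):\ y+d_t(p,r)\ge x,\ p\in P_t\big\}.\tag{1}$$

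Here $y$ is the expected leftover inventory and $s=y+d_t(p,r)$ is the order-up-to vector. By standard arguments, the set of maximizers is nonempty and compact.

A policy is a *base-stock policy* if, for every period $t$ and product $i$, it sets

$$s_i=\max\{x_i,\ S_{ti}(x_{-i},r)\}$$

for some level $S_{ti}$ that does not depend on $x_i$. For $n=1$, this is the reference-price-dependent base-stock policy. We use the following assumption only to prove that concavity is necessary for such a policy to be optimal.

**Assumption 1.** *$w'(A+C-\theta D)w>0$ for all $w\ne0$.*

Assumption 1 says that one-period revenue is strictly concave in the current prices. It holds automatically in Chen et al. (2016), where it reads $A+\eta^+>0$.

We compare two properties of a system at a given $\theta$. The system is *concave* if, in every environment and for every $r_1$, the total revenue

$$\Pi(p_1,\dots,p_T)=\sum_{t=1}^T\gamma^{t-1}R_t(p_t,r_t)$$

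is concave on $P_1\times\dots\times P_T$. It is *transformable* if there are constant data $B_t=B$, $c_t=c$ and $P_t=P$, where $P$ has nonempty interior, with the following property. For every $T$, some functions $\lambda_1,\dots,\lambda_{T+1}:P\to\mathbb R$ make

$$R_t(p,r)-\lambda_t(r)+\gamma\lambda_{t+1}(q)\tag{2}$$

concave on $P\times P$ for all $t\le T$. Expression (2) is the one-period revenue in the recursion for $v_t-\lambda_t$.

This definition is deliberately generous to the technique: it asks for only one choice of $B$, $c$ and $P$, and for no regularity of $\lambda_t$. With identically distributed shocks, it would not help to let $\lambda_t$ depend on inventory as well. Indeed, $y=0$ and $x=-\varepsilon$ are always feasible in (1), and averaging over $\varepsilon$ shows that the functions $\mathbb E\lambda_t(-\varepsilon,r)$ would then make (2) concave.

## 3. Main results

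Both properties can be expressed through one function. For $\rho,\rho_+\in\mathbb R^n$, define $u,z\in\mathbb R^n$ by the invertible linear relations

$$\rho=u-z,\qquad\rho_+=\sqrt\gamma\,(u-\alpha z).\tag{3}$$

If the price moves by $u$ and the reference price by $\rho$, then the perceived loss moves by $z$ and the next reference price moves by $\rho_+/\sqrt\gamma$. The least downward curvature of revenue in this direction, over all patterns of gains and losses, is

$$F_\theta(\rho,\rho_+)=u'Au+u'Cz-\theta\sum_{i=1}^n\delta_i|u_iz_i|.$$

**Proposition 1 (Characterization of the Two Properties).** *The system is concave if and only if*

$$\sum_{t=1}^TF_\theta(\rho_t,\rho_{t+1})\ge0\quad\text{for all }T\text{ and all }\rho_1=0,\ \rho_2,\dots,\rho_{T+1}\in\mathbb R^n.\tag{4}$$

*It is transformable if and only if some symmetric matrix $\Lambda$ satisfies*

$$F_\theta(\rho,\rho_+)+\rho'\Lambda\rho-\rho_+'\Lambda\rho_+\ge0\quad\text{for all }\rho,\rho_+\in\mathbb R^n.\tag{5}$$

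*In that case $\Lambda$ is positive semidefinite, the choice $\lambda_t(r)=r'\Lambda r$ makes (2) concave in every environment, and the system is concave.*

A stationary quadratic transformation is therefore as powerful as any other. The next theorem explains why concavity is the benchmark for the technique.

**Theorem 1 (Optimality of Base-stock Policy).** *If the system is concave, then a base-stock policy is optimal in every environment. Under Assumption 1, the converse also holds.*

The converse uses environments with time-varying costs, market sizes and price bounds, in which some prices may be fixed.

We now ask whether concavity implies transformability. It does when there are no cross reference price effects and all products have the same ratio of loss to gain sensitivity.

**Proposition 2 (A Case of Exactness).** *Suppose that $C$ is diagonal with positive diagonal entries and $D$ is a multiple of $C$. Then the system is concave if and only if it is transformable. In particular, this holds for a single product with $C>0$.*

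Without a common ratio, the implication fails even for two ordinary substitutes.

**Proposition 3 (Concavity without a Transformation).** *Let $\alpha=0$, $\gamma=1$ and*

$$A=\begin{bmatrix}3&-2\\-2&2\end{bmatrix},\qquad C=\begin{bmatrix}4&0\\0&1\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$

*This system is transformable if and only if $\theta\le3$, but it is concave for some $\theta>3$.*

To bound the gap, we introduce a tractable version of (5), which as written amounts to as many as $2^n$ matrix inequalities. We seek a symmetric $\Lambda$ and numbers $a_i,b_i\ge0$ with $4a_ib_i\ge\theta^2\delta_i^2$ such that

$$u'Au+u'Cz-\sum_{i=1}^n(a_iu_i^2+b_iz_i^2)+\rho'\Lambda\rho-\rho_+'\Lambda\rho_+\ge0\quad\text{for all }\rho,\rho_+.\tag{6}$$

Maximizing $\theta$ under these constraints is a semidefinite program with one block of order $2n$ and $n$ blocks of order two. Any solution satisfies (5), because $a_iu_i^2+b_iz_i^2\ge\theta\delta_i|u_iz_i|$.

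Each of (4), (5) and (6) becomes harder to satisfy as $\theta$ grows, and each fails for large $\theta$. For a system that is concave at $\theta=0$, let $\theta^{\rm cav}$, $\theta^{\rm tr}$ and $\theta^{\rm sdp}$ be the suprema of the values of $\theta$ at which the three conditions, respectively, can be met. Define

$$\kappa=\frac{\sqrt{(1-\gamma)(1-\alpha^2\gamma)}}{1-\alpha\gamma}\in[0,1),\qquad K(\alpha,\gamma)=\frac{\pi/2}{\sqrt{1-\kappa^2}+\kappa\arcsin\kappa}.$$

**Theorem 2 (Guarantee of the Transformation Technique).** *If the system is concave at $\theta$, then (6) is feasible at $\theta/K(\alpha,\gamma)$. Hence, for every system that is concave at $\theta=0$,*

$$\theta^{\rm sdp}\le\theta^{\rm tr}\le\theta^{\rm cav}\le K(\alpha,\gamma)\,\theta^{\rm sdp}.$$

We have $1<K\le\pi/2$, with $K=\pi/2$ exactly when $\gamma=1$. For $\alpha=0.5$, the factor is about $1.39$ at $\gamma=0.9$ and $1.55$ at $\gamma=0.99$. Thus, for any number of products and any cross effects, the technique covers at least a fraction $2/\pi$ of the range of loss aversion on which the system is concave. At $\theta=0$ it misses nothing.

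One might suspect that the factor comes from replacing (5) by (6). The next theorem shows that it belongs to the technique itself.

**Theorem 3 (Sharpness with Two Products).** *For every $\alpha\in[0,1)$, $\gamma\in(0,1]$ and $1\le K'<K(\alpha,\gamma)$, there is a two-product system with*

$$\theta^{\rm cav}>K'\theta^{\rm tr}>0.$$

*In this system, $A$ is diagonal with positive diagonal entries, $\delta_2=0$, and $C=\begin{bmatrix}1&0\\-g&1\end{bmatrix}$ for some $g>0$. Moreover, Assumption 1 holds and $\eta_1^+,\eta_2^+>0$ for all $\theta\le\theta^{\rm cav}$.*

In these systems, a promotion on product 1 draws customers from product 2, but not the reverse. This asymmetry makes total revenue nearly flat along a price oscillation of one frequency. Loss aversion removes an amount of curvature that depends on the phase of the oscillation. A long price path passes through all phases and experiences only the average. A transformation must also withstand two particular phases, a quarter of a cycle apart, at which its own contributions cancel. The ratio of the effect at those phases to the average effect can be made arbitrarily close to $K$.

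Finally, we ask whether some other efficient method could do better.

**Theorem 4 (Hardness of Improving the Guarantee).** *Fix $\gamma=1$, a rational $\alpha\in[0,1)$ and a constant $1\le K'<\pi/2$. Given a rational system that is concave at $\theta=0$, with $n$ part of the input, it is NP-hard to compute a number $\hat\theta$ with $\hat\theta\le\theta^{\rm cav}\le K'\hat\theta$. This remains true when $A$ and $C$ are symmetric and positive definite, $D$ is a multiple of the identity, and Assumption 1 holds for all $\theta\le\theta^{\rm cav}$.*

## 4. Concluding Remarks

We have determined how much the transformation technique can miss in a piecewise linear multi-product model with a common memory factor. It is exact for one product. With two or more, its worst-case loss in the degree of loss aversion is exactly $K(\alpha,\gamma)$. The loss arises because the transformation may depend only on the current state. The proof of Theorem 1 uses the revenue accumulated over the whole price history, and it covers every concave system.

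Several questions remain. We do not know the worst-case factor when $C$ is diagonal, although Proposition 3 shows that it exceeds one for $\alpha=0$ and $\gamma=1$. We do not know whether improving on $K(\alpha,\gamma)$ is NP-hard for a fixed $\gamma<1$. We also make no claim about list-price monotonicity, or about the necessity of concavity when only stationary environments are considered.

## Appendix: Proofs

Let $k_0=(1-\gamma)/[2(1-\alpha\gamma)]$ and $k_1=(1-\alpha^2\gamma)/[2(1-\alpha\gamma)]$, so that $\kappa=2\sqrt{k_0k_1}$. Expanding (3) gives, for every symmetric matrix $M$,

$$u'Mz=k_0\,u'Mu+k_1\,z'Mz+\frac{\rho_+'M\rho_+-\rho'M\rho}{2(1-\alpha\gamma)}.\tag{7}$$

### Proof of Proposition 1

For a diagonal matrix $\sigma$ with diagonal entries $\pm1$, let

$$R_t^\sigma=(p-c_t)'[B_t-Ap-(C+\theta D\sigma)(p-r)],\qquad F^\sigma=u'Au+u'(C+\theta D\sigma)z.$$

Then $F_\theta=\min_\sigma F^\sigma$, and $R_t=\min_\sigma R_t^\sigma$ because $p\ge c_t$. The quadratic part of $R_t^\sigma$, evaluated at an increment $(u,\rho)$ of $(p,r)$, is $-F^\sigma$.

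It follows that $\Pi$ is the minimum of the quadratic functions $\Pi^{\boldsymbol\sigma}=\sum_t\gamma^{t-1}R_t^{\sigma_t}$ over sign sequences $\boldsymbol\sigma$. Price increments $\gamma^{(1-t)/2}u_t$ produce reference price increments $\gamma^{(1-t)/2}\rho_t$, where $\rho_1=0$ and consecutive terms obey (3). The quadratic part of $\Pi^{\boldsymbol\sigma}$ is therefore $-\sum_tF^{\sigma_t}(\rho_t,\rho_{t+1})$.

Thus (4) holds exactly when every $\Pi^{\boldsymbol\sigma}$ is concave, and in that case $\Pi$ is concave. Conversely, in a box with nonempty interior, every sign sequence is the strict sign pattern of $(p_t-r_t)_t$ along some interior path. Near that path $\Pi=\Pi^{\boldsymbol\sigma}$, so concavity of the system implies (4).

Suppose that (5) holds. Then each $R_t^\sigma-r'\Lambda r+\gamma q'\Lambda q$ is concave, and so is their minimum. Taking $u=0$ in (5) gives $(1-\alpha^2\gamma)\rho'\Lambda\rho\ge0$, so $\Lambda$ is positive semidefinite. Summing (5) along a path now gives (4).

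Conversely, suppose that the system is transformable. Fix $T\ge3$ and an interior point $r^0$ of $P$. In the coordinates $(r,q)$, function (2) is concave, and hence continuous, near $(r^0,r^0)$. Each $\lambda_t$ is therefore continuous near $r^0$. Let $w$ be a random vector with a smooth symmetric density of small support. Since

$$\mathbb ER_t(p+w,r+w)=R_t(p,r)-\mathbb E[w'Aw],$$

the smooth functions $\bar\lambda_t(r)=\mathbb E\lambda_t(r+w)$ also make (2) concave near $(r^0,r^0)$. Put $\Lambda_t=\frac12\nabla^2\bar\lambda_t(r^0)$. For each $\sigma$, take the Hessian at points where $p-r$ has strict sign pattern $\sigma$, and let these points tend to $(r^0,r^0)$. Minimizing over $\sigma$ yields

$$F_\theta(\rho,\rho_+)+\rho'\Lambda_t\rho-\rho_+'\Lambda_{t+1}\rho_+\ge0,\qquad t=1,\dots,T.$$

Setting one argument to zero shows that $-F_\theta(\rho,0)\le\rho'\Lambda_t\rho\le F_\theta(0,\rho)$ for $2\le t\le T$. These matrices are thus bounded independently of $T$. Average the displayed inequalities over $t=2,\dots,T-1$. The two averaged matrices differ by $(\Lambda_T-\Lambda_2)/(T-2)$, so a subsequential limit as $T\to\infty$ satisfies (5). □

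We record a consequence for later use. A path in (4) can be extended by $\rho_t=0$ for $t\le0$ and by $\rho_{t+1}=\alpha\sqrt\gamma\rho_t$ for $t>T$. The extension is square summable, and every added term has $u=0$ and vanishes. Hence the system is concave whenever

$$\sum_{t\in\mathbb Z}F_\theta(\rho_t,\rho_{t+1})\ge0\quad\text{for all square-summable }(\rho_t)_{t\in\mathbb Z}.\tag{8}$$

### Proof of Theorem 1

*Sufficiency.* Every period is the first period of some environment, so we consider period 1 and fix $r_1$. Define

$$\Phi_t(x,p_1,\dots,p_{t-1})=\sum_{\tau<t}\gamma^{\tau-1}R_\tau(p_\tau,r_\tau)+\gamma^{t-1}v_t(x,r_t).$$

Then $\Phi_{T+1}=\Pi$ is concave, and by (1),

$$\Phi_t=\max_{y,\ p_t\in P_t}\big\{\mathbb E\Phi_{t+1}(y-\varepsilon_t,p_1,\dots,p_t)-\gamma^{t-1}\mathbb Eh_t(y-\varepsilon_t):\ y+d_t(p_t,r_t)\ge x\big\}.$$

The components of $d_t$ are concave and $r_t$ is affine in past prices, so the constraint set is jointly convex. By induction, every $\Phi_t$ is concave. The first-period problem is therefore a concave maximization in $(y,p_1)$ whose objective does not involve $x$. Select its optimal solution of least Euclidean norm.

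Fix $i$ and remove the constraint $s_i\ge x_i$. Let $S_{1i}(x_{-i},r_1)$ be the value of $s_i$ at the least-norm optimal solution of this relaxation. If $x_i\le S_{1i}$, that solution is feasible and coincides with the selected one.

If $x_i>S_{1i}$, the two solutions differ. Suppose that the selected one had $s_i>x_i$. A small step toward the relaxed solution would be feasible. It would either increase the objective, or preserve the objective and decrease the norm. Both are impossible, so $s_i=\max\{x_i,S_{1i}\}$.

*Necessity.* Suppose that (4) fails. Then, for some sign sequence $\boldsymbol\sigma$, the quadratic part of $\Pi^{\boldsymbol\sigma}$ is $-Q$ with $Q$ not positive semidefinite. Choose a minimal set $J$ of period–product pairs that supports a vector $w$ with $Q(w)<0$. By minimality, every such $w$ has all its $J$-coordinates nonzero. After deleting initial periods, we may assume that $J$ contains a pair from period 1.

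We first show that $Q$ has exactly two minimizers $\pm w^*$ on $[-1,1]^J$. Let the minimum be $-\mu<0$, and write $Q(\cdot,\cdot)$ for the associated bilinear form. Suppose that $w$ and $\tilde w$ are linearly independent minimizers. Their span contains a nonzero vector with a vanishing $J$-coordinate, so $Q$ is not negative definite on the span. Hence $|Q(w,\tilde w)|\ge\mu$, and after changing the sign of $\tilde w$ we have $Q(w,\tilde w)\le-\mu$. The midpoint of $w$ and $\tilde w$ lies in the cube, which forces equality. Then $Q=-\mu$ on the whole line through $w$ and $\tilde w$. That line contains a point with a vanishing $J$-coordinate, a contradiction.

Next we construct the environment. Let $C_t=C+\theta D\sigma_t$ and $M_t=A+C_t$. Assumption 1 gives $w'M_tw>0$ for $w\ne0$, so no nonzero $w\ge0$ satisfies $M_tw\le0$. By the theorem of the alternative, some $m>0$ satisfies $M_t'm>0$. We can therefore choose positive vectors $m_T,\dots,m_1$, in this order, such that

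$$d_t^0:=M_t'm_t-(1-\alpha)\sum_{\tau>t}\gamma^{\tau-t}\alpha^{\tau-t-1}C_\tau'm_\tau>0.\tag{9}$$

Take $r_1$ with $r_1>m_t$ for all $t$. Take a path $p^0$ close to the constant path $r_1$ along which $p_t^0-r_t^0$ has strict sign pattern $\sigma_t$. Set $c_t=p_t^0-m_t$, and choose $B_t$ so that demand along this path is $d_t^0$. Allow the prices in $J$ to deviate from $p^0$ by at most $\epsilon$, and fix the other prices.

If $p^0$ is close enough to $r_1$ and $\epsilon$ is small enough, all feasible paths from $r_1$ have sign pattern $\boldsymbol\sigma$. Costs and margins are then positive, and so are demands on a small box of reference prices containing $r_1$ and all $P_t$. Equation (9) says that $\nabla\Pi^{\boldsymbol\sigma}(p^0)=0$. Thus $\Pi(p^0+w)=\Pi(p^0)-Q(w)$ has exactly the two maximizers $p^0\pm\epsilon w^*$.

The first-period block of $w^*$ is nonzero and $M_1$ is invertible. Hence the first-period demand of some product $j$ takes different values $a<b$ at the two maximizers. Let $\xi^0=(a+b)/2$, and let $\phi(\xi)$ be the maximum of $\Pi$ subject to $d_{1j}=\xi$, with $\phi(\xi)=-\infty$ if this is infeasible. A small increase in $c_{1j}$ subtracts a small positive multiple of $\xi$ from $\phi$. After this change,

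$$\phi(a)>\max_{\xi\ge\xi^0}\phi(\xi)\quad\text{and}\quad\phi(b)>\phi(\xi^0).\tag{10}$$

Finally, let $\varepsilon_t=0$ and $h_t(I)=L\|I\|_1$. Let $\phi_L(\xi)$ be the best profit when the first order-up-to vector satisfies $s\ge0$ and $s_j=\xi$. Ordering exactly the demand in each period, and counting only the first-period inventory cost of product $j$, give the respective bounds

$$\phi(\xi)\le\phi_L(\xi)\le\max_p\big\{\Pi(p)-L\,|\xi-d_{1j}(p_1,r_1)|\big\}.$$

By compactness of the price set, (10) also holds for $\phi_L$ when $L$ is large. Every optimal decision then has $s_j<\xi^0$ at $x=0$. When $x_j=\xi^0$ and $x_{-j}=0$, every optimal decision has $s_j>\xi^0$. No base-stock policy does both. □

### Proof of Proposition 2

By rescaling $\theta$, assume that $D=C$. Let $a=\min_{w\ne0}w'Aw/w'Cw$, attained at $w$. For scalars $\xi,\xi_+$, let $f(\xi,\xi_+)=au^2+uz-\theta|uz|$, with $u,z$ given by the scalar form of (3). Then

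$$F_\theta(\xi w,\xi_+w)=(w'Cw)f(\xi,\xi_+),\qquad F_\theta(\rho,\rho_+)\ge\sum_iC_{ii}\,f(\rho_i,\rho_{+,i}).$$

Suppose that (4) holds. Following the construction of the required supply in Willems (1972), let $V(\xi)$ be the infimum of $\sum_tf(\xi_t,\xi_{t+1})$ over finite paths from $0$ to $\xi$. Then $0\le V(\xi)\le f(0,\xi)$. Multiplying paths by nonzero real numbers shows that $V(\xi)=\lambda\xi^2$ for a constant $\lambda$. Appending one step gives $\lambda\xi_+^2\le\lambda\xi^2+f(\xi,\xi_+)$. Hence $\Lambda=\lambda C$ satisfies (5). The converse is part of Proposition 1. □

### Proof of Proposition 3

Here $u=\rho_+$ and $z=\rho_+-\rho$. Put $m=(\rho+\rho_+)/2$, so that $\rho_+'\Lambda\rho_+-\rho'\Lambda\rho=2m'\Lambda z$ for every symmetric $\Lambda$. Direct expansion gives

$$F_3=H+2m'\begin{bmatrix}3&-1\\-1&3/2\end{bmatrix}z,\qquad H=\big(|u_1|-\tfrac32|z_1|\big)^2+2(m_1-m_2)^2+\big(\tfrac12z_1-z_2\big)^2.$$

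Thus (5) can be satisfied for $\theta\le3$.

Consider the two points with $z=(1,\frac12)$ and with $m=(1,1)$ or $m=(-2,-2)$. At both, $H=0$ and $|u_1z_1|=\frac32$. Add (5) at these points with weights $2$ and $1$. All terms of the form $m'\Lambda z$ cancel, leaving $\frac92(3-\theta)\ge0$. Hence the system is not transformable for $\theta>3$.

Now suppose that $H(\rho,\rho_+)=H(\rho_+,\rho_{++})=0$. Along these three vectors, the first coordinate minus the second alternates in sign, while the first minus twice the second is constant. Therefore $\rho_{++}=\rho$. The first coordinates $\xi,\xi_+$ of $\rho,\rho_+$ then satisfy $|\xi_+|=\frac32|\xi_+-\xi|=|\xi|$, so both are zero. The second coordinate is then both alternating and constant, so it is zero too.

By compactness and homogeneity, there is an $\epsilon>0$ such that $H(\rho,\rho_+)+H(\rho_+,\rho_{++})\ge2\epsilon\|\rho\|^2$ for all arguments. Along any square-summable sequence, the terms $m'\Lambda z$ telescope, so

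$$\sum_tF_3=\sum_tH\ge\epsilon\sum_t\|\rho_t\|^2,\qquad\text{while}\qquad\sum_t|u_{t1}z_{t1}|\le2\sum_t\|\rho_t\|^2.$$

Thus (8) holds at $\theta=3+\epsilon/2$. □

### Proof of Theorem 2

Let $\psi(k)=\frac2\pi\big(\sqrt{1-k^2}+k\arcsin k\big)$. This function is increasing on $[0,1]$, and $K=1/\psi(\kappa)$. We use the classical formula

$$\mathbb E|XY|=\frac1\pi\int_0^{2\pi}|\cos s\,\cos(s+\varphi)|\,ds=\psi(\cos\varphi)\tag{11}$$

for jointly Gaussian standard variables $X,Y$ with correlation $\cos\varphi$. We show that if (6) is infeasible at $\theta$, then (4) fails at $K\theta$.

Let $\mathcal Q$ be the set of quadratic forms in $(\rho,\rho_+)$ that can be written as

$$N+\sum_i(a_iu_i^2+b_iz_i^2)+\big(\rho_+'\Lambda\rho_+-\rho'\Lambda\rho\big),$$

where $N$ is positive semidefinite, $\Lambda$ is symmetric, $a_i,b_i\ge0$ and $4a_ib_i\ge\theta^2\delta_i^2$. This set is convex. It is also closed. Indeed, the last summand has trace zero, while $u_i^2$ and $z_i^2$ have positive trace. Along a convergent sequence, $N$, $a$ and $b$ are therefore bounded, and then so is $\Lambda$.

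Infeasibility of (6) means that $F_0\notin\mathcal Q$. By strict separation, some symmetric matrix $\Sigma$ of order $2n$ satisfies

$$\langle\Sigma,F_0\rangle<\inf_{Q\in\mathcal Q}\langle\Sigma,Q\rangle.$$

Since the infimum is finite, $\Sigma$ is positive semidefinite and its two diagonal blocks are equal. Let $(\rho,\rho_+)$ be centered Gaussian with covariance $\Sigma$. Then $\rho$ and $\rho_+$ have the same law. Evaluating the infimum over $a$ and $b$ gives

$$\mathbb EF_0<\theta\sum_i\delta_i\sqrt{\mathbb Eu_i^2\,\mathbb Ez_i^2}.\tag{12}$$

Apply (7) to coordinate $i$ and take expectations. The last term vanishes, so

$$\mathbb E[u_iz_i]=k_0\mathbb Eu_i^2+k_1\mathbb Ez_i^2\ge\kappa\sqrt{\mathbb Eu_i^2\,\mathbb Ez_i^2}.$$

By (11), $K\,\mathbb E|u_iz_i|\ge\sqrt{\mathbb Eu_i^2\,\mathbb Ez_i^2}$, which is also true when a variance is zero. Together with (12), this gives $\mathbb EF_{K\theta}(\rho,\rho_+)<0$.

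Because the marginals agree, there is a stationary Markov chain $\rho_2,\rho_3,\dots$ whose consecutive pairs have the law of $(\rho,\rho_+)$. With $\rho_1=0$,

$$\mathbb E\sum_{t=1}^TF_{K\theta}(\rho_t,\rho_{t+1})=\mathbb EF_{K\theta}(0,\rho_2)+(T-1)\,\mathbb EF_{K\theta}(\rho,\rho_+).$$

This is negative for large $T$, so some realization violates (4). The inequalities between thresholds follow because (6) implies (5) and (5) implies (4). □

### Proof of Theorem 3

*Step 1: choice of frequency.* Extend (3) to complex vectors. If $\rho_+=e^{\mathrm i\omega}\rho$, then

$$u=\frac{e^{\mathrm i\omega}/\sqrt\gamma-\alpha}{1-\alpha}\,\rho,\qquad z=Z(\omega)u,\qquad Z(\omega)=\frac{e^{\mathrm i\omega}-\sqrt\gamma}{e^{\mathrm i\omega}-\alpha\sqrt\gamma}.\tag{13}$$

Adding (7) for the real and imaginary parts gives $\mathrm{Re}\,Z=k_0+k_1|Z|^2$. Moreover,

$$|Z(\omega)|^2=\frac{1+\gamma-2\sqrt\gamma\cos\omega}{1+\alpha^2\gamma-2\alpha\sqrt\gamma\cos\omega}$$

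has a strictly negative derivative with respect to $\cos\omega$ on $[-1,1]$, and $|Z(0)||Z(\pi)|=k_0/k_1$. Thus $m_*=\sqrt{k_0/k_1}$ lies in $[\,|Z(0)|,|Z(\pi)|\,)$.

Choose $\omega_0\in(0,\pi)$ with $\omega_0/\pi$ irrational such that $Z(\omega_0)=me^{\mathrm i\varphi}$ has modulus $m$ slightly above $m_*$. As $m\downarrow m_*$, both $\cos\varphi=k_0/m+k_1m$ and $2k_1m$ tend to $\kappa<1$. We may therefore fix $\omega_0$ and a number $b$ with

$$m\,\psi(\cos\varphi)<b<m/K'\quad\text{and}\quad2k_1m<1.$$

Set $a=k_1m^2-k_0>0$ and $g=4k_1m\in(0,2)$. For a small $\epsilon>0$ to be chosen below, let

$$A=\begin{bmatrix}a+\epsilon&0\\0&a\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\-g&1\end{bmatrix},\qquad D=\begin{bmatrix}\epsilon&0\\0&0\end{bmatrix}.$$

Then

$$F_\theta=G+\epsilon\big(u_1^2-\theta|u_1z_1|\big),\qquad G=a\|u\|^2+u_1z_1+u_2z_2-g\,u_2z_1.$$

*Step 2: the system is not transformable for $\theta>1/m$.* Choose $\rho\in\mathbb C^2$ and $\rho_+=e^{\mathrm i\omega_0}\rho$ so that $u=(e^{-\mathrm i\varphi/2},e^{\mathrm i\varphi/2})$. Then $z_1=me^{\mathrm i\varphi/2}$. Add (5) for the real and imaginary parts of $(\rho,\rho_+)$.

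- The terms in $\Lambda$ cancel, because $\rho_+$ is a unimodular multiple of $\rho$.
- The terms $G$ sum to $2(a+k_0+k_1m^2)-gm=0$.
- The terms $u_1^2$ sum to $1$.
- The terms $|u_1z_1|$ sum to $m\cos^2(\varphi/2)+m\sin^2(\varphi/2)=m$.

Hence (5) requires $\epsilon(1-\theta m)\ge0$.

*Step 3: $G$ controls deviations from a sinusoid.* Let $(\rho_t)$ be a real square-summable sequence with first coordinates $\xi_t$, and put

$$e_t=\xi_{t+1}-2\cos\omega_0\,\xi_t+\xi_{t-1}.$$

The Fourier transforms of $\rho_t,u_t,z_t$ obey (13). By Parseval's identity and $2|\hat u_1\hat u_2|\le\|\hat u\|^2$,

$$\sum_tG\ge\frac1{2\pi}\int_{-\pi}^{\pi}\Big(a+\mathrm{Re}\,Z-\frac g2|Z|\Big)\|\hat u\|^2d\omega=\frac{k_1}{2\pi}\int_{-\pi}^{\pi}\big(|Z|-m\big)^2\|\hat u\|^2d\omega.$$

We have $\hat e=2(\cos\omega-\cos\omega_0)\hat\xi$, and $|\hat\xi|\le|\hat u_1|$ by (13). The derivative property in Step 1 bounds $|\cos\omega-\cos\omega_0|$ by a constant multiple of $\big||Z(\omega)|-m\big|$. Consequently, for a constant $L_1>0$ independent of the sequence and of $\epsilon$,

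$$\sum_te_t^2\le L_1\sum_tG.\tag{14}$$

*Step 4: the system is concave at $\theta=1/b$.* Consider a nonzero window $(\xi_0,\dots,\xi_N)$ with $e_1=\dots=e_{N-1}=0$. It is a sinusoid of frequency $\omega_0$. Hence, for some $\ell>0$ and some phase $s$,

$$u_{t1}=\ell\cos(\omega_0t+s),\qquad z_{t1}=m\ell\cos(\omega_0t+s+\varphi),\qquad 0\le t<N.$$

Averages of a continuous function along an irrational rotation converge to its mean, uniformly in the starting point. By (11), the average of $(bu_{t1}^2-|u_{t1}z_{t1}|)/\ell^2$ over the window thus converges, uniformly in $s$, to

$$\tfrac12\big[b-m\,\psi(\cos\varphi)\big]>0.$$

Fix $N\ge2$ so large that this average is positive for every $s$.

On the unit sphere of $\mathbb R^{N+1}$, the continuous function $\sum_{t=0}^{N-1}(bu_{t1}^2-|u_{t1}z_{t1}|)$ is now positive wherever $\sum_{t=1}^{N-1}e_t^2$ vanishes. By compactness and homogeneity, there is an $L_2>0$ such that every window satisfies

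$$\sum_{t=0}^{N-1}\big(bu_{t1}^2-|u_{t1}z_{t1}|\big)+L_2\sum_{t=1}^{N-1}e_t^2\ge0.$$

Sum this inequality over all shifts of the window along a square-summable sequence, divide by $N$ and apply (14). We obtain

$$\sum_t\big(bu_{t1}^2-|u_{t1}z_{t1}|\big)\ge-L_1L_2\sum_tG,\qquad\text{so}\qquad\sum_tF_{1/b}\ge\Big(1-\frac{\epsilon L_1L_2}{b}\Big)\sum_tG.$$

For $\epsilon\le b/(L_1L_2)$, this proves (8).

It follows that $\theta^{\rm cav}\ge1/b>K'/m\ge K'\theta^{\rm tr}$. Theorem 2 gives $\theta^{\rm tr}>0$ and $\theta^{\rm cav}\le K/m$. Finally, $w'(A+C)w\ge(1-g/2)\|w\|^2$ for all $w$. If we also take $\epsilon<m(1-g/2)/K$, then Assumption 1 holds and $\eta_1^+,\eta_2^+>0$ for all $\theta\le\theta^{\rm cav}$. □

### Proof of Theorem 4

Theorem 1.3 of Briët et al. (2017) states that, for every $\epsilon>0$, it is NP-hard to approximate the norm of a real linear map from $\ell_2$ to $\ell_1$ within a factor greater than $\sqrt{2/\pi}+\epsilon$. Squaring the norm gives the form we use. For a rational positive semidefinite matrix $W$ of order $N$, it is NP-hard to approximate

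$$\mathrm{OPT}=\max_{s\in\{-1,1\}^N}s'Ws=\max_{\|\xi\|\le1}\|W^{1/2}\xi\|_1^2$$

within any constant ratio smaller than $\pi/2$. Normalize $W$ to have trace one, so that $\mathrm{OPT}\ge1$.

Fix a rational $\epsilon\in(0,\frac12)$, and let $\tau=\epsilon^2/N$ and $\nu=\tau/(N+1)$. Index $n=N^2$ products by pairs $(i,j)$. With $E$ the all-ones matrix of order $N$, put

$$U=W\otimes E+\tau I,\qquad V=E\otimes W+\tau I.$$

The eigenvalues of both matrices lie in $[\tau,N+1]$. Since $\gamma=1$, we have $k_0=0$ and $k_1=(1+\alpha)/2$. Define the system by

$$A=k_1\nu^2U^{-1},\qquad C=V^{-1},\qquad D=2k_1\nu I.$$

These matrices are rational and computable in polynomial time. Let

$$\mu=\max\Big\{\sum_{i,j}|u_{ij}z_{ij}|:\ u'U^{-1}u\le1,\ z'V^{-1}z\le1\Big\}.$$

The first ellipsoid consists of the vectors $u_{ij}=(W^{1/2}\xi)_i+\sqrt\tau\,w_{ij}$ with $\|\xi\|^2+\|w\|^2\le1$. The second has the same description with $j$ in place of $i$ in the first summand. These first summands have Euclidean norm at most $\sqrt N$. Taking $w=0$ for the lower bound and using Cauchy–Schwarz for the upper bound, we get

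$$\mathrm{OPT}\le\mu\le\mathrm{OPT}+2\sqrt{N\tau}+\tau\le(1+\epsilon)^2\,\mathrm{OPT}.\tag{15}$$

With $\Lambda=C/[2(1-\alpha)]$, identity (7) gives

$$F_\theta+\rho'\Lambda\rho-\rho_+'\Lambda\rho_+=k_1\Big(\nu^2u'U^{-1}u+z'V^{-1}z-2\theta\nu\sum_{i,j}|u_{ij}z_{ij}|\Big).\tag{16}$$

For $\theta\le1/\mu$, the right side is non-negative by the definition of $\mu$ and the arithmetic–geometric mean inequality. Hence $\theta^{\rm cav}\ge1/\mu$.

For the opposite bound, let $(\bar u,\bar z)$ attain $\mu$, and let $\rho_t$ alternate between the vectors $\bar u\mp(1-k_1)\nu\bar z$. By (3), the corresponding increments are $z=\pm\nu\bar z$ and $u=\bar u\pm k_1\nu\bar z$. Over one cycle, the terms in $\Lambda$ cancel and the average of $|u_{ij}|$ is at least $|\bar u_{ij}|$. Also, $\nu^2\bar z'U^{-1}\bar z\le\nu^2(N+1)/\tau\le\epsilon$. By (16), the average of $F_\theta$ over the cycle is at most

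$$k_1\nu^2(2+\epsilon-2\theta\mu).$$

If $\theta>(1+\epsilon)/\mu$, a path that moves from $0$ to this cycle and repeats it often enough violates (4). Combining the two bounds with (15),

$$\frac1{(1+\epsilon)^2\,\mathrm{OPT}}\le\theta^{\rm cav}\le\frac{1+\epsilon}{\mathrm{OPT}}.$$

An approximation of $\theta^{\rm cav}$ within $K'$ therefore approximates $\mathrm{OPT}$ within $(1+\epsilon)^3K'$, which is less than $\pi/2$ for small $\epsilon$.

Finally, $\theta^{\rm cav}<2$. For $\theta\le2$, the entries of $\theta D$ are at most $4\nu<1/(N+1)$. Thus $C-\theta D$ is positive definite and Assumption 1 holds. □
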